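# Extreme Point Pursuit Without Row Constraints: Local Exactness and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu, Ma, Shao and So gave exact penalty formulations for partial permutation, size-constrained assignment and non-negative semi-orthogonal matrices in which only the columns are constrained. Their guarantees concern global minimizers. We ask whether the local minimizers are also correct. They are not: all three formulations can retain infeasible local minimizers however large the penalty parameter is. We construct penalties, on the same constraint sets, whose local minimizers are exactly those of the original problem once the penalty parameter exceeds a dimension-free threshold. For non-negative semi-orthogonal matrices, we show that a broad class of concave or homogeneous row penalties cannot do this. Finally, if some assignments are forbidden, the quadratic penalty with small concavity weight $\gamma$ first fails at problem size $(\pi+2)/\sqrt{2\gamma}+O(1)$.

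## 1. Introduction

Extreme point pursuit (EXPP) [1] replaces a constant modulus set by its convex hull and adds a concave penalty. For many sets, this preserves both the global and the local minimizers. The hull is costly to project onto for partial permutation matrices (PPMs) and size-constrained assignment matrices (SAMs), and [1] has no description of it for non-negative semi-orthogonal matrices (NSOMs). For these three sets, the sequel [2] keeps only column constraints and moves the coupling between columns into the penalty. Error bounds then show that global minimizers are preserved.

The resulting problems are solved by local methods. It is therefore natural to ask whether the equivalence of *local* minimizers survives the removal of the row constraints. We show that it fails for each formulation in [2], and that in each case a different penalty restores it. We also find, up to an additive constant, the problem size at which the quadratic penalty stops tolerating forbidden assignments.

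Let us describe the closest earlier work. Error bounds and exact penalties for NSOMs appear in [3]–[5], but an error bound alone does not exclude infeasible local minimizers. Feasibility results for stationary points were obtained in [6], for a model without unit-norm columns. Zero columns are feasible in that model, whereas here they are a main obstacle. The method in [7] avoids penalties by updating supports. For assignment problems, [1] and [8] treat local minimizers with the linear assignment constraints retained. Tuning quadratic weights to destabilize invalid vertices, as in our Theorem 2, is an idea from Hopfield networks [9]. Our descent criterion is the classical strong slope condition [10], [11]. To our knowledge, the threshold in Theorem 4 is new, and Theorem 6 gives the first penalty built from row and column terms that excludes all infeasible local minimizers for NSOMs.

Section 2 reviews the formulations. Section 3 presents the results, and Section 4 concludes. The proofs are in the Appendix.

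## 2. A Recap of EXPP

We write $x_j$ and $\bar x_i$ for the $j$th column and $i$th row of $X\in\mathbb R^{n\times r}$, where $n\ge r\ge2$. Also, $t_+=\max\{t,0\}$, and $s_k(x)$ is the sum of the $k$ largest entries of $x$.

Let $\mathcal X$ be compact and convex, and let $\mathcal V\subseteq\mathcal X$ be non-empty and closed. Let $f$ be $K$-Lipschitz on $\mathcal X$ in the Frobenius norm. We call $f$ *$L$-smooth* if it also has an $L$-Lipschitz gradient there. Consider
$$\min_{X\in\mathcal V}f(X)\tag{1}$$
and
$$\min_{X\in\mathcal X}F_\lambda(X):=f(X)+\lambda h(X).\tag{2}$$
A point is *feasible* if it lies in $\mathcal V$. We say that (2) is *locally exact* if (1) and (2) have the same local minimizers.

The formulations in [2] use the row penalties
$$\rho_1(x)=\|x\|_1-\|x\|_\infty,\qquad \rho_2(x)=\|x\|_1^2-\|x\|_2^2 .$$

1. *SAMs and PPMs.* Let $\kappa_1,\dots,\kappa_r$ be positive integers with sum $N\le n$. Here $\mathcal V$ and $\mathcal X$ are
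$$\mathcal U_\kappa^{n,r}=\{X\in\{0,1\}^{n\times r}\mid X^\top\mathbf 1=\kappa,\ X\mathbf 1\le\mathbf 1\},\qquad \tilde{\mathcal U}_\kappa^{n,r}=\{X\in[0,1]^{n\times r}\mid X^\top\mathbf 1=\kappa\}.$$
PPMs are the case $\kappa=\mathbf 1$. The penalty in [2] is the member $\gamma=2$ of the family
$$h_\gamma(X)=\|X\mathbf 1\|_2^2-\gamma\|X\|_F^2+(\gamma-1)N=\sum_i\rho_2(\bar x_i)+(\gamma-1)\sum_{i,j}x_{ij}(1-x_{ij}).\tag{3}$$
With $\sigma=X\mathbf 1$, the first expression has partial derivatives
$$[\nabla h_\gamma(X)]_{ij}=2\sigma_i-2\gamma x_{ij}.\tag{4}$$

2. *NSOMs.* Here $\mathcal V$ and $\mathcal X$ are
$$\mathcal S_+^{n,r}=\{X\ge0\mid X^\top X=I\},\qquad \tilde{\mathcal B}_+^{n\times r}=\{X\ge0\mid \|x_j\|_2\le1\ \forall j\}.$$
The penalty in [2] is
$$\sum_i\rho_1(\bar x_i)+\sum_j(1-\|x_j\|_2^2).\tag{5}$$

## 3. Local Exactness Analysis

The first two subsections treat PPMs and SAMs, the next two allow forbidden assignments, and the last three treat NSOMs.

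### 3.1 Example: Linear Assignment

Suppose that exactly two columns of a binary matrix occupy the same row. By (4), moving one of them towards an empty row changes $h_\gamma$ at rate $2\gamma-4$. This rate vanishes at $\gamma=2$. The objective alone can then hold the collision in place, whatever the value of $\lambda$. For large problems, such points make up almost all of the local minimizers.

**Theorem 1 (prevalence of infeasible local minimizers).** *Let $n=r$, $\kappa=\mathbf 1$, $h=h_2$ and $f(X)=\langle C,X\rangle$, where $C\in[0,1]^{n\times n}$ has distinct entries within each column. Let $k\ge1$ be an integer with $6k(k+1)\le n$. At least $2^k\,n!$ infeasible points are strict local minimizers of (2) for every $\lambda\ge1$.*

There are only $n!$ feasible points. Hence, for every such $C$, the feasible fraction of the local minimizers is $2^{-\Omega(\sqrt n)}$.

### 3.2 Two New EXPPs for PPMs and SAMs

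The value $\gamma=2$ is an endpoint of the interval of good weights.

**Theorem 2 (quadratic penalties for SAMs).** *Let $\mathcal V=\mathcal U_\kappa^{n,r}$, $\mathcal X=\tilde{\mathcal U}_\kappa^{n,r}$ and $h=h_\gamma$.*

*(a) If $1<\gamma<2$ and $f$ is $L$-smooth, then (2) is locally exact for*
$$\lambda>\frac{\max\{L,\sqrt2K\}}{2\min\{\gamma-1,\,2-\gamma\}}.$$

*(b) If $\gamma\ge2$, or if $\gamma\le1$ and $n>N$, there is a linear $f$ for which (2) has an infeasible local minimizer for every $\lambda>0$.*

Changing the coefficient $2$ to $3/2$ thus gives local exactness for $\lambda>\max\{L,\sqrt2K\}$, at no computational cost. For non-smooth objectives we use a concave piecewise linear penalty.

**Theorem 3 (Lipschitz objectives for SAMs).** *With the same $\mathcal V$ and $\mathcal X$, let*
$$h(X)=2\sum_i\rho_1(\bar x_i)+\sum_j\big(\kappa_j-s_{\kappa_j}(x_j)\big).$$
*Then (2) is locally exact for every $\lambda>\sqrt2K$.*

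### 3.3 Example: Matching with Forbidden Pairs

In graph matching, a node is often restricted to a list of candidates. In paper-to-session assignment, some pairs may be excluded. To model this, assume $N=n$ and let $\Omega$ be the set of allowed entries. Let $\mathcal V_\Omega$ and $\mathcal X_\Omega$ consist of the matrices in $\mathcal U_\kappa^{n,r}$ and $\tilde{\mathcal U}_\kappa^{n,r}$ that vanish outside $\Omega$. We assume $\mathcal V_\Omega\neq\emptyset$. Projection onto $\mathcal X_\Omega$ is still column-wise.

A colliding column may now have no empty row available. For example, let $n=r=3$, and let the columns be allowed on rows $\{1\}$, $\{1,2\}$ and $\{2,3\}$. At $[e_1,e_1,e_2]$, both available moves increase $h_\gamma$ at rate $2\gamma-2$. This infeasible point is a strict local minimizer of $h_\gamma$ for every $\gamma>1$.

When $N=n$, however,
$$h_\gamma(X)=\|X\mathbf 1-\mathbf 1\|_2^2+\gamma\sum_{i,j}x_{ij}(1-x_{ij}),\tag{6}$$
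so every $\gamma>0$ gives a valid penalty. The question is how small $\gamma$ must be.

### 3.4 A Sharp Threshold for Forbidden Pairs

**Theorem 4 (critical problem size).** *There are absolute constants $C_0>0$ and $\gamma_0\in(0,1)$ such that the following holds for $0<\gamma\le\gamma_0$, with $\mathcal V=\mathcal V_\Omega$, $\mathcal X=\mathcal X_\Omega$ and $h=h_\gamma$.*

*(a) If $n\le(\pi+2)/\sqrt{2\gamma}-C_0$, then (2) is locally exact for every $\kappa$ with $N=n$, every $\Omega$, every $L$-smooth $f$ and every $\lambda>(K+L)\gamma^{-3/2}$.*

*(b) If $n\ge(\pi+2)/\sqrt{2\gamma}+C_0$, there is an $\Omega$, with $r=n$ and $\kappa=\mathbf 1$, for which $h_\gamma$ itself has an infeasible local minimizer.*

Equivalently, failure first becomes possible at
$$\gamma=\frac{(\pi+2)^2}{2n^2}+O(n^{-3}).$$

The constant has the following origin. An infeasible local minimizer carries a flow of value at least one from overfull rows to underfull rows. Along this flow, stationarity compares the row excess with a harmonic oscillator of frequency $\omega=\sqrt{2\gamma}$ and amplitude $\omega/2$. A quarter period uses $\pi/(2\omega)$ rows and collects half a unit of excess. The other half needs $1/\omega$ rows at peak height. The underfull rows double the count. Appendix E proves that no other arrangement does better.

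### 3.5 Example: Orthogonal Non-Negative Matrix Factorization

The factorization problem in [2] has $f(X)=-\operatorname{tr}(X^\top RX)$, where $R$ is the Gram matrix of non-negative data. Suppose that $R$ is irreducible, and let $v>0$ be its unit Perron vector. Near $X^\star=[v,0,\dots,0]$, the penalty (5) gives
$$F_\lambda(X)=\lambda r-x_1^\top(R+\lambda I)x_1+\sum_{j\ge2}\big[\lambda\|x_j\|_1-x_j^\top(R+\lambda I)x_j\big].$$
The term in $x_1$ is uniquely minimized at $v$, and each bracket is positive for small $x_j\ne0$. So the infeasible matrix that puts all data in one cluster is a strict local minimizer, for every such data set and every $\lambda>0$.

Reweighting cannot restore local exactness in general. Consider
$$h(X)=\sum_i\rho(\bar x_i)+\sum_jc(\|x_j\|_2).\tag{7}$$
Assume that $c:[0,1]\to\mathbb R_+$ is continuously differentiable with $c(1)=0$. Assume that $\rho:\mathbb R^r_+\to\mathbb R_+$ is continuous and permutation invariant, vanishes on vectors with at most one non-zero entry, and does not increase when a non-maximal entry is set to zero.

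**Theorem 5 (an obstruction for NSOMs).** *Let $n>r\ge3$, $\mathcal V=\mathcal S_+^{n,r}$ and $\mathcal X=\tilde{\mathcal B}_+^{n\times r}$. If $\rho$ is concave, or positively homogeneous of any degree $p>0$, there is a Lipschitz $f$ for which (2) with the penalty (7) has an infeasible local minimizer for every $\lambda>0$.*

This covers all positive multiples of $\rho_1$, $\rho_2$ and $\|x\|_1-\|x\|_2$.

### 3.6 A New EXPP for NSOMs

A penalty of the form (7) does work once concavity and homogeneity are given up. Define
$$\psi(t)=(7t-5)_+^2,\qquad \phi(x)=9\|x\|_1-\max_{j\ne k}\big\{9x_j+(2x_k-\psi(x_j))_+\big\}.$$

**Theorem 6 (local exactness for NSOMs).** *Let $\mathcal V=\mathcal S_+^{n,r}$, $\mathcal X=\tilde{\mathcal B}_+^{n\times r}$ and*
$$h(X)=\sum_i\phi(\bar x_i)+8\sum_j(1-\|x_j\|_2).\tag{8}$$
*Then (2) is locally exact for every $\lambda>K$. Moreover, at every infeasible point, $F_\lambda$ decreases at rate at least $\lambda-K$ along a unit tangent direction that changes only one column.*

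### 3.7 Insights and Further Remarks for NSOMs

For $x\ge0$, $\phi(x)$ is the minimum of the following costs:
$$\underbrace{9\sum_{l\ne j}x_l}_{\text{closed row, owner }j},\qquad\qquad \underbrace{9\sum_{l\ne j,k}x_l+7x_k+\psi(x_j)}_{\text{open row, owner }j,\ \text{guest }k}.\tag{9}$$
A column earns $8$ per unit of norm. It loses by entering another column's closed row at price $9$, and it gains by entering an open row at price $7$. Opening a row is free when the owner's entry is at most $5/7$. Since $5/7>1/\sqrt2$, a column has at most one larger entry. A zero column therefore always finds a row to enter.

The penalty (8) takes $O(nr)$ operations to evaluate, because for each $j$ the best $k$ is the largest remaining entry. Fixing a minimizer in (9) for each row and linearizing the column norms gives a convex majorant with a $98$-Lipschitz gradient. The majorized projected gradient step of [2] thus applies with the same closed-form projection.

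## 4. Conclusion

The column-constrained formulations of [2] are globally but not locally exact. New penalties restore local exactness for all three matrix sets, with thresholds independent of the dimensions. With forbidden pairs, the quadratic penalty first fails at $\gamma\sim(\pi+2)^2/(2n^2)$. These results concern the optimization landscape. We have not analyzed the convergence of a particular algorithm or tested the penalties numerically.

## Appendix

### A. Some Basic Results

The following principle is standard [10], [11]. We include its proof.

**Lemma 1.** *Let $h\ge0$ be continuous on $\mathcal X$ and zero on $\mathcal V$. Suppose that every $X\in\mathcal X\setminus\mathcal V$ satisfies*
$$\liminf_{X'\to X,\ X'\in\mathcal X}\frac{h(X')-h(X)}{\|X'-X\|_F}\le-1.\tag{10}$$
*Then (2) is locally exact for $\lambda>K$.*

*Proof.* At an infeasible point, the corresponding lower limit for $F_\lambda$ is at most $K-\lambda<0$. So every local minimizer of (2) is feasible, and hence a local minimizer of (1).

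Apply this observation to a global minimizer of $\theta\|\cdot-X'\|_F+h$, where $0<\theta<1$ and $X'\in\mathcal X$. It gives $\theta\operatorname{dist}(X',\mathcal V)\le h(X')$, and we may let $\theta\to1$.

Now let $X$ be a local minimizer of (1). For $X'$ near $X$, a nearest feasible point $Y$ to $X'$ is also near $X$. Therefore
$$F_\lambda(X')\ge f(Y)+(\lambda-K)\operatorname{dist}(X',\mathcal V)\ge f(X).\qquad\blacksquare$$

For Lipschitz $h$, condition (10) holds if some unit vector in the tangent cone of $\mathcal X$ has directional derivative at most $-1$.

We also use a *vertex test*. A binary $X\in\tilde{\mathcal U}_\kappa^{n,r}$ is a strict local minimizer of a differentiable function if, in each column, every partial derivative at a one is smaller than every partial derivative at a zero. Indeed, the derivative is then positive along every non-zero tangent direction.

### B. Proof of Theorem 1

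Consider a binary $X\in\mathcal X$ with $k$ rows of sum two, a set $E$ of $k$ empty rows, and all other rows of sum one. By (4), in each column the derivative of $h_2$ at a zero exceeds that at the one by at least $2$, with one exception. The two derivatives are equal when the one is in a double row and the zero is in an empty row.

Call $(i,j)$ *good* if $i\notin E$ and $c_{ij}<\min_{i'\in E}c_{i'j}$. By the vertex test, $X$ is a strict local minimizer for all $\lambda\ge1$ if every one in a double row is good. We count these matrices.

Let $g(E)$ be the number of good pairs. For each column, each set of $k+1$ rows has exactly one cheapest row. The average of $g(E)$ over all $E$ is therefore
$$n\binom n{k+1}\Big/\binom nk=\frac{n(n-k)}{k+1}.$$

Given $E$, choose the double rows and their column pairs one after another. Before each choice, $g'\ge g(E)-3(k-1)n$ good pairs remain in unused rows and columns. By Cauchy–Schwarz, the number of choices is at least
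$$\frac{g'(g'-n)_+}{2n}\ge\frac{(g(E)-3kn)_+^2}{2n}.$$
The remaining columns can be placed in $(n-2k)!$ ways, and each matrix is counted $k!$ times. By Jensen's inequality, the total is at least
$$\binom nk\frac{(n-2k)!}{k!}\Big(\frac n2\Big)^k\Big(\frac{n-k}{k+1}-3k\Big)^{2k}\ge\frac{n!\,(2k)^{2k}}{2^k(k!)^2}\ge2^kn!.$$
Here we used $\binom nk(n-2k)!\ge n!/(k!\,n^k)$ and $n\ge6k(k+1)$. $\blacksquare$

### C. Proof of Theorem 2

(a) As a function of one column, $h_\gamma$ is $-(\gamma-1)\|x_j\|_2^2$ plus an affine function. Since $2\lambda(\gamma-1)>L$, the function $F_\lambda$ is strictly concave in each column. Every local minimizer $X$ is thus binary.

If some $\sigma_i\ge2$, then some row $i'$ is empty, because $N\le n$. Take $j$ with $x_{ij}=1$. By (4), the derivative of $F_\lambda$ along $(e_{i'}-e_i)e_j^\top$ is at most $\sqrt2K-2\lambda(2-\gamma)<0$. Hence $X$ must be feasible.

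Conversely, let $Y\in\mathcal V$ and $Y+D\in\mathcal X$. The entries of $D$ sum to zero, so the entrywise $\ell_1$ norm satisfies $\|D\|_{\ell_1}\ge\sqrt2\|D\|_F$. For small $D$, (3) gives
$$h_\gamma(Y+D)\ge(\gamma-1)\big(1-\max_{i,j}|d_{ij}|\big)\sqrt2\,\|D\|_F.\tag{11}$$
As $\sqrt2\lambda(\gamma-1)>K$, the point $Y$ is a local minimizer of (2). It is one of (1) because $\mathcal V$ is finite.

(b) Let $\gamma\ge2$. Obtain $X^\star$ from a feasible matrix by moving a one of the first column into a row used by the second. Take $f=-\langle X^\star,\cdot\rangle$. By (4), $\nabla F_\lambda(X^\star)$ is negative at the ones and non-negative at the zeros. The vertex test applies.

Let $\gamma\le1$ and $n>N$, and take $f=0$. Splitting a one of a feasible matrix equally between its row and an empty row gives $h_\gamma=(\gamma-1)/2\le0$. Since $h_\gamma=0$ on $\mathcal V$, some global minimizer is infeasible. $\blacksquare$

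### D. Proof of Theorem 3

We have $h(X)=3N-\max\langle2A+B,X\rangle$. The maximum is over binary $A$ with a single one per row and binary $B$ with $\kappa_j$ ones in column $j$. Fix maximizers at an infeasible $X$, and call $2a_{ij}+b_{ij}$ the score of $(i,j)$.

Suppose that column $j$ is not binary. Its $\kappa_j$th and $(\kappa_j+1)$th largest entries, ordered consistently with $B$, both lie in $(0,1)$. The first has an odd score and the second an even score. Moving mass towards the higher score decreases $h$ at rate at least one.

Suppose that $X$ is binary. Then some entry has $x_{ij}=1$ and $a_{ij}=0$, and some row $i'$ is empty. We may take $a_{i'j}=1$. Moving mass from $(i,j)$ to $(i',j)$ raises its score from $1$ to $2$.

Both directions have norm $\sqrt2$, so Lemma 1 applies to $\sqrt2h$. $\blacksquare$

### E. Proof of Theorem 4(a)

Put $\omega=\sqrt{2\gamma}$. All implied constants are absolute, and $\gamma_0$ is sufficiently small. Feasible points are local minimizers, by (6) and the argument for (11). It remains to prove that if $n\le(\pi+2)/\omega$ and $X$ is an infeasible local minimizer, then $n\ge(\pi+2)/\omega-O(1)$.

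Let $u=X\mathbf 1-\mathbf 1$, and call $z_i=2u_i/\omega$ the *level* of row $i$. Suppose that $x_{ij}>0$, $x_{i'j}<1$ and $(i',j)\in\Omega$. Stationarity along $(e_{i'}-e_i)e_j^\top$ gives
$$u_i-u_{i'}\le\gamma(x_{ij}-x_{i'j})+\frac K{\sqrt2\lambda}.$$
By the assumption on $\lambda$,
$$z_i-z_{i'}<\omega(x_{ij}-x_{i'j}+\omega).\tag{12}$$

*Step 1: an acyclic flow of value at least one.* Choose $Y\in\mathcal V_\Omega$ so that $D=X-Y$ has as few entries of modulus one as possible. Form a network whose nodes are the rows and columns. It has an arc from row $i$ to column $j$ if $d_{ij}>0$, and the reverse arc if $d_{ij}<0$. The arc carries flow $|d_{ij}|$. Flow is conserved at columns. Row $i$ has net outflow $u_i$ and inflow at most one.

The network is acyclic. Otherwise, let $Z$ equal $\operatorname{sign}(D)$ on a simple directed cycle and zero elsewhere. Then $Y+Z\in\mathcal V_\Omega$, and replacing $Y$ by $Y+Z$ changes $|d_{ij}|$ to $1-|d_{ij}|$ on the cycle. By the choice of $Y$, all entries of $X$ on the cycle lie in $(0,1)$. So $X+tZ\in\mathcal X_\Omega$ for small $|t|$. Row sums are constant on this line and $2\lambda\gamma>L$, so $F_\lambda$ is strictly concave on it. This contradicts local minimality.

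Some arc carries flow one. Otherwise, $Y+tD\in\mathcal X_\Omega$ for $t$ near $1$, and (6) gives
$$h_\gamma(Y+tD)=\gamma\|D\|_{\ell_1}t+qt^2$$
for some $q$. Local minimality at $t=1$ requires
$$\lambda(\gamma\|D\|_{\ell_1}+2q)\le K\|D\|_F,\qquad 2\lambda q\ge-L\|D\|_F^2.$$
These imply $\lambda\gamma\|D\|_{\ell_1}\le(K+L)\|D\|_{\ell_1}$, which is impossible as $D\ne0$.

Decompose the flow into weighted directed paths, with weight $(u_i)_+$ starting and weight $(-u_i)_+$ ending at row $i$. Below, "path" means a path of this decomposition. The total weight is at least one, so
$$\omega\sum_i(z_i)_+=\omega\sum_i(-z_i)_+\ge2.\tag{13}$$
By (12), the level drops by at most $\omega(1+\omega)$ between consecutive rows of a path. Paths run from positive to negative levels and have $O(1/\omega)$ rows. Hence $z_i=O(1)$ and $u_i=O(\omega)$.

Let $b_i$ be the total weight of the paths containing row $i$, and set $w_i=2b_i-1+\omega$. Since $b_i\le1+|u_i|$ and some $b_i\ge1$, we have $\max_iw_i=1+O(\omega)$. If $i\to j\to i'$ is part of a path, then $x_{ij}\le b_i$ and $1-x_{i'j}\le b_{i'}$. So (12) yields
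$$z_i-z_{i'}<\omega(w_i+w_{i'})/2.\tag{14}$$

Let $m$ be the number of rows of positive level, and let $S=1+\pi/2$. The remaining steps use only acyclicity, the path decomposition, the bounds on $z_i$ and $w_i$, and (13)–(14). All of these survive reversing the arcs and negating the levels. It therefore suffices to prove $\omega m\ge S-O(\omega)$.

*Step 2: an energy inequality.* Give row $i$ the open interval $I_i$ with center $z_i$ and length $\omega(w_i)_+$. By (14), if $i,i'$ are consecutive and $z_i\ge y\ge z_{i'}$, then $y\in I_i\cup I_{i'}$. Thus a path with a row of level at least $y\ge0$ has a row whose interval contains $y$. In particular, the intervals cover $[0,\max_iz_i]$.

Let $y_0$ be the least $y\ge0$ that lies in at most one interval. Then $y_0=O(1)$. Call a path *high* if it has a row of level at least $y_0$. All high paths share a row, so their total weight is at most $\max_ib_i$.

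We claim that some $\tau=1+O(\omega)$, with $\tau\ge\max_iw_i$, satisfies
$$w_i^2+y^2\le\tau^2+y_0^2\qquad\text{whenever }y\in I_i\text{ and }y\ge y_0.\tag{15}$$
If $z_i\le y_0$, this follows from $y\le y_0+O(\omega)$.

If $z_i>y_0$, follow a path starting at $i$. List the rows before its first row of level at most $y_0$, in reverse order, as $i_1,\dots,i_M=i$. Then $z_{i_1}\le y_0+O(\omega)$. Define
$$W_1=\max_kw_k,\qquad W_{l+1}=W_l-\omega z_{i_l}.$$
By acyclicity, no path starting at one of $i_1,\dots,i_{l-1}$ contains $i_l$. These paths are high, as are the paths containing $i_l$. Hence
$$b_{i_l}+\sum_{k<l}u_{i_k}\le\max_kb_k,$$
which says $w_{i_l}\le W_l$. Now (14) gives $0<z_{i_{l+1}}\le z_{i_l}+\omega W_l$, and therefore
$$z_{i_{l+1}}^2+W_{l+1}^2\le(1+\omega^2)(z_{i_l}^2+W_l^2).$$
Since $M=O(1/\omega)$, we get $z_i^2+W_M^2\le1+y_0^2+O(\omega)$. For $y\in I_i$ we have $0<w_i\le W_M$ and $y=z_i+O(\omega)$. This proves (15).

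*Step 3: counting rows.* Let $\nu(y)=\sum_{i:\,y\in I_i}1/w_i$. On $[0,\max_iz_i]$, Step 2 gives
$$\nu(y)\ge\nu_0(y):=\begin{cases}2/\tau,&y<y_0,\\ (\tau^2+y_0^2-y^2)^{-1/2},&y\ge y_0.\end{cases}$$

Let $\zeta_1\le\dots\le\zeta_m$ be the positive levels. Each row contributes at most $\omega$ to the integral of $\nu$, and each interval has radius at most $\omega$. So at most $k-1$ intervals contain a point $y$ with $\omega<y<\zeta_k-\omega$. Also, $\nu_0\le2$ on $[0,\omega]$. Consequently,
$$\int_0^{(\zeta_k-\omega)_+}\nu_0(y)\,dy\le\omega(k+1).\tag{16}$$

Put $p=y_0/\tau$, $H=\sqrt{1+p^2}$ and $\alpha=\arctan p$. The integral of $\nu_0$ over $[0,\tau v]$ is $2v$ for $v\le p$, and $2p+\arcsin(v/H)-\alpha$ for $p\le v\le H$. Its inverse, extended by a constant, is
$$\Phi(s)=\begin{cases}s/2,&s\le2p,\\ H\sin\big(\min\{s-2p+\alpha,\ \pi/2\}\big),&s\ge2p.\end{cases}$$
This function is non-decreasing and $1$-Lipschitz. By (16),
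$$\zeta_k\le\omega+\tau\Phi(\omega(k+1))\le\Phi(\omega(k-1))+O(\omega).$$
Summing and using (13) gives
$$2\le\int_0^{\omega m}\Phi(s)\,ds+O(\omega).\tag{17}$$

We now check that $\int_0^S\Phi\le2$ for every $p\ge0$. Let $T=S-2p$.

- If $T\ge\pi/2-\alpha$, then $0\le1-2p+\alpha\le1-p$, and
$$\int_0^S\Phi=p^2+1+H(1-2p+\alpha)\le p^2+1+(1+p)(1-p)=2.$$
- Otherwise $p>1/2$, so $T<\pi/2-\arctan(1/2)<1.11$. Since $\Phi(s)\le s/2+(s-2p)_+/2$, the integral is at most $(S^2+T_+^2)/4<2$.

If $\omega m\le S$, monotonicity of $\Phi$ bounds the integral in (17) by $2\omega m/S$. So in all cases $\omega m\ge S-O(\omega)$. Adding the rows of negative level gives $n\ge2S/\omega-O(1)$. $\blacksquare$

### F. Proof of Theorem 4(b)

Define $\theta\in(0,\pi/2)$ by $\cos\theta=1-\gamma$, so that $1/\theta=1/\sqrt{2\gamma}+O(1)$. Let $\ell=\lfloor\pi/(2\theta)\rfloor$ and $a=\lceil1/\theta\rceil+C_1$, where $C_1$ is a large absolute integer. Take the directed path
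$$p_\ell\to\cdots\to p_1\to q_1\to\cdots\to q_\ell .$$
Attach $a$ leaves with arcs into $p_\ell$, and $a$ leaves with arcs from $q_\ell$. This uses $(\pi+2)/\sqrt{2\gamma}+O(1)$ nodes. Add isolated nodes to reach $n$.

Let $\Omega$ consist of the diagonal and the pairs $(i,j)$ with $i\to j$. The graph is acyclic, so $\mathcal V_\Omega=\{I\}$. The off-diagonal entries of $X\in\mathcal X_\Omega$ form a flow. Node $j$ has inflow $1-x_{jj}$ and net outflow $u_j$, where $u=X\mathbf 1-\mathbf 1$.

Let $X$ minimize $h_\gamma$ on the face $x_{p_1q_1}=1$. For every other arc $i\to j$ with $x_{jj}>0$, stationarity gives
$$u_i-u_j\ge\gamma(x_{ij}-x_{jj}).\tag{18}$$
We claim that $u_{p_1}<\gamma/2$ and $-u_{q_1}<\gamma/2$.

Put $t_0=1$. For the first claim let $t_k$ be the inflow of $p_k$, and for the second let it be the outflow of $q_k$. Then $v_k=t_{k-1}-t_k$ equals $u_{p_k}$ or $-u_{q_k}$, respectively. In both cases, (18) implies
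$$v_{k+1}-v_k\ge\gamma(2t_k-1)\qquad\text{if }1\le k<\ell\text{ and }t_k<1,\tag{19}$$
and summing (18) over the leaves gives
$$t_\ell\ge a(v_\ell-\gamma)\qquad\text{if }t_\ell<1.\tag{20}$$

Suppose that $v_1\ge\gamma/2$, and let $\delta_k=\cos k\theta-(2t_k-1)$. Then $\delta_0=0$ and $\delta_1\ge0$. If $\delta_k\ge0$ and $1\le k<\ell$, then $t_k<1$, and (19) becomes $\delta_{k+1}\ge2\delta_k\cos\theta-\delta_{k-1}$. Equivalently,
$$\delta_{k+1}\sin k\theta-\delta_k\sin(k+1)\theta\ \ge\ \delta_k\sin(k-1)\theta-\delta_{k-1}\sin k\theta .$$
The right side is zero for $k=1$. Since $\ell\theta\le\pi/2$, induction gives $\delta_\ell\ge\delta_{\ell-1}\ge\dots\ge0$. Hence
$$t_\ell\le\frac{1+\cos\ell\theta}2\le\frac{1+\theta}2,\qquad v_\ell\ge\frac{\cos(\ell-1)\theta-\cos\ell\theta}2=\frac\theta2-O(\theta^3).$$
As $\gamma\le\theta^2/2$, inequality (20) forces $a\le1/\theta+O(1)$. This is false for large $C_1$, and the claim follows.

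The derivative of $h_\gamma$ at $X$ with respect to the flow on $p_1\to q_1$ is thus $2(u_{p_1}-u_{q_1}-\gamma)<0$. It stays negative nearby. Any nearby point can be moved to the face by raising this flow to one, and doing so does not increase $h_\gamma$. So $X\ne I$ is a local minimizer on $\mathcal X_\Omega$. $\blacksquare$

### G. Proof of Theorem 5

Write $\rho(s,t)$ for $\rho(s,t,0,\dots,0)$.

First suppose that $\rho$ is homogeneous of degree $p>1$. In $[e_1,\dots,e_r]$, replace column $j$ by $\sqrt{1-t^2}\,e_j+te_n$ for $j=1,2$. The result has penalty $t^p\rho(1,1)$ and distance at least $t$ from $\mathcal V$. Take $f=-\operatorname{dist}(\cdot,\mathcal V)$. For every $\lambda$, the function $F_\lambda$ is zero on $\mathcal V$ and negative at this point for small $t$. Its global minimizers are therefore infeasible.

In the remaining cases,
$$\rho(sx)\ge s\rho(x)\qquad(0\le s\le1).\tag{21}$$
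We find an infeasible $X^\star$ with $h(X)\ge h(X^\star)-o(\delta)$, where $\delta=\|X-X^\star\|_F$. Taking $f=\|\cdot-X^\star\|_F$ then completes the proof.

Let $(s,t)$ minimize $G(s,t)=\rho(s,t)+c(s)+c(t)$ on $[0,1]^2$. Let $Z$ have $r-2$ non-negative unit columns whose supports partition $\{2,\dots,n\}$. Set $X^\star=[se_1,te_1,Z]$. This point is infeasible, and $h(X^\star)=G(s,t)$.

If $s,t>0$, then $\|x_j\|_2=x_{1j}+O(\delta^2)$ for $j=1,2$. Keeping only the terms for the first row and the first two columns gives
$$h(X)\ge G(x_{11},x_{12})-O(\delta^2)\ge h(X^\star)-O(\delta^2).$$

Otherwise we may take $(s,t)=(1,0)$. Then $\rho(1,y)\ge c(0)-c(y)$ for $y\in[0,1]$. Let $\beta=(-c'(0))_+$. Near $X^\star$, the largest entry $m_i$ of each row is bounded away from zero and is not in column $2$. By (21) and $\rho\ge0$,
$$\rho(\bar x_i)\ge m_i\,\rho(1,x_{i2}/m_i)\ge\beta x_{i2}-o(\delta).$$
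Also, $c(\|x_2\|_2)\ge c(0)-\beta\|x_2\|_1-o(\delta)$. Summing gives $h(X)\ge c(0)-o(\delta)=h(X^\star)-o(\delta)$. $\blacksquare$

### H. Proof of Theorem 6

By (9), $h$ is Lipschitz on $\mathcal X$, non-negative, and zero exactly on $\mathcal V$. Let $X$ be infeasible. By Lemma 1, it suffices to find a column $j$ and a unit tangent direction $d$ for that column with derivative at most $-1$.

For each row, fix a minimizing cost in (9). This gives a majorant of $h$ that is tight at $X$, so we may differentiate the majorant. Its row terms have partial derivative $7$ at guest entries, $0$ or $\psi'(x_{ij})$ at owner entries, and $9$ at all other entries. For $x_j\ne0$, write $\hat x_j=x_j/\|x_j\|_2$. The column term has derivative $-8\hat x_j^\top d$ if $x_j\ne0$, and $-8$ if $x_j=0$.

In each case below, assume that the earlier cases do not occur.

*Case 1: a positive entry $x_{ij}$ is neither an owner nor a guest.* Take $d=-e_i$. The derivative is $-9+8\hat x_{ij}\le-1$.

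*Case 2: a positive guest entry has $\hat x_{ij}\le3/4$.* Take $d=-e_i$. The derivative is $-7+8\hat x_{ij}\le-1$.

*Case 3: a positive guest entry has $\hat x_{ij}>3/4$.* All other entries of $\hat x_j$ are below $\sqrt7/4<5/7$. The other positive entries of $x_j$ are therefore owners, and their row terms have zero derivative.

If $\|x_j\|_2<1$, take $d=\hat x_j$. The derivative is $7\hat x_{ij}-8\le-1$.

If $\|x_j\|_2=1$, let $s$ be the owner's entry in row $i$. The chosen cost is at most the closed cost with owner $j$. Hence
$$7x_{ij}\le9s-\psi(s)\le\frac{45}7+\frac{81}{196}<\sqrt{48}.$$
Take $d=(x_{ij}x_j-e_i)/\sqrt{1-x_{ij}^2}$. This unit vector is orthogonal to $x_j$ and supported within the support of $x_j$, so it is tangent. The derivative is $-7\sqrt{1-x_{ij}^2}<-1$.

*Case 4: every positive entry is an owner.* Each row then has a closed cost equal to zero, and we use these costs. If $0<\|x_j\|_2<1$ for some $j$, the direction $d=\hat x_j$ has derivative $-8$.

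Otherwise, infeasibility forces some $x_j=0$. Each of the other $r-1$ columns has at most one entry above $5/7$. Since $n\ge r$, some row $i$ has no such entry. Make this row open, with guest $j$ and with its positive entry as owner; if the row is zero, use any owner other than $j$. Its cost is still zero, so the majorant remains tight. The direction $d=e_i$ has derivative $7-8=-1$. $\blacksquare$
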